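# HyperLogLog Overextended: Lower Bounds for Nested Capping Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

A soft capping statistic of key frequencies can be sketched with one approximate distinct counter, and it is within a constant factor of the corresponding hard capping statistic. We ask how far this extends when caps are nested in a tree, as with limits per device, per user and per household.

Nested soft caps of any depth still need only one distinct counter. For nested hard caps on worst-case trees with $n$ keys, and any fixed approximation factor above 1, we show that the optimal size is $2^{(\log n)^{1/2\pm o(1)}}$ bits in two models. The first is sketches composed by bitwise OR, which include arrays of HyperLogLog registers under any element mapping. The second is arbitrary one-pass algorithms that support deletions. The upper bound assumes free random hash functions and polynomially bounded nonnegative weights.

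For arbitrary one-pass algorithms without deletions, we show that factor $1+4^{-k}/2$ requires $\Omega(\log^k n)$ bits for every fixed $k$. Hence no composable sketch has size polynomial in $\log n$ and $1/\epsilon$.

## 1 Introduction

Our data is a collection of elements, each a key with an integer value. The weight $w_x$ of key $x$ is the total value of its elements, and $S=\{x:w_x>0\}$ is the set of *active* keys. Values are positive unless we allow *deletions*. In that case they may be negative, but weights stay nonnegative.

HyperLogLog [9] approximates $|S|$ with a composable sketch of double-logarithmic size. Cohen [5] extended this to many concave statistics by mapping elements to random output keys and counting the distinct outputs. Her basic case is the soft cap $T(1-e^{-w/T})$. For the hard cap $\min\{T,w\}$, signed combinations of such measurements reach 12% error. She asked what the limits of the approach are.

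A motivating application is counting the ad impressions that survive a limit per user. Such limits can be imposed at several levels at once. We model this by a tree of depth $d$ whose $n$ leaves are the keys. Each node $v$ has a cap $c_v\in\{1,\dots,n\}$, and keys have cap 1. Put $F_x=\widetilde F_x=\mathbf 1[x\in S]$ for a key $x$, and

$$F_v=\min\Big\{c_v,\sum_u F_u\Big\},\qquad \widetilde F_v=c_v\Big(1-e^{-\sum_u\widetilde F_u/c_v}\Big),$$

where $u$ ranges over the children of $v$. The root values $F$ and $\widetilde F$ are the *nested hard* and *nested soft* capping statistics. Equivalently, $F$ is the size of a largest subset of $S$ that respects all caps, which is the rank of $S$ in a laminar matroid. The capping statistics of [4, 5] have depth two: impressions are the keys, and their parents are users.

One level of capping is well studied. There are sampling schemes [4, 6], a general treatment through subordinators [16], and small-space algorithms for constant caps [3]. Two-level cascaded aggregates were studied in [7, 10], where the polynomial lower bounds involve superlinear powers. Deep compositions of concave functions appear in machine learning [2]. We know of no published sketching lower bound for nested caps that grows with the depth.

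### Contributions overview and organization

A sketch has *factor $\alpha$* if, on every input, its output lies in $[F,\alpha F]$ with probability at least $2/3$. As in [5], random hash functions are free. The tree is known in advance, weights are at most polynomial in $n$, and running time is unrestricted.

A *bitmap sketch* is an array of bits composed by OR. Each element sets some bits, chosen from the element, the hash functions and private coins. A register holding a maximum with $V$ possible values can be written as $V$ such bits. The model therefore covers any element mappings followed by HyperLogLog registers, with any estimator.

Section 2 observes that one distinct counter suffices for $\widetilde F$. The remaining sections prove the following bounds for $F$ on worst-case trees.

| Model | Factor | Size in bits | Section |
|---|---|---|---|
| One pass, no deletions | $1+4^{-k}/2$, fixed $k$ | $\Omega(d^k)$ | 3 |
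| Bitmap | any fixed $\alpha$ | $\exp(\Omega(\sqrt d))$ | 4 |
| One pass, with deletions | any fixed $\alpha$ | $\exp(\Omega(\sqrt d/\log^3d))$ | 5 |
| Bitmap, or with deletions | any fixed $\alpha>1$ | $\exp(O(\sqrt d\log^3(d\log n)))$ | 6 |

The main lower bound hides a set of large rank among many subtrees of small total rank. Any fixed set of keys is very unlikely to meet the former while avoiding the latter. This settles bitmap sketches. The usual passage to general sketches through Fourier analysis, as in [1], loses a factor exponential in the sketch size and would give only about $\sqrt d$ bits here. We avoid that loss by showing that the information a sketch retains about a subtree typically shrinks by a constant factor over each block of levels.

## 2 Nested soft caps

The mapping of [5] can be iterated. In the language of [16], this is composition of subordinators.

**Lemma 2.1.** For some $r=O(dn/\epsilon^2)$, there is a random mapping of keys to subsets of $[r]$ such that $c_{\rm root}/r$ times the number of distinct outputs of $S$ is within $1\pm\epsilon$ of $\widetilde F$ with probability $0.99$.

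*Proof.* For each $i\in[r]$, grow an independent random tree from one copy of the root. Each copy of $v$ has $\mathrm{Poisson}(c_u/c_v)$ copies of each child $u$. A key outputs $i$ if it has a copy in tree $i$.

By induction, a copy of $v$ has an active descendant with probability $\widetilde F_v/c_v$. The distinct count is thus $\mathrm{Binomial}(r,\widetilde F/c_{\rm root})$. The inequality $1-e^{-y}\ge y/(1+y)$ gives $1/\widetilde F_v\le 1/c_v+1/\widetilde F_u$ for each child $u$. Hence $\widetilde F\ge1/(d+1)$ for nonempty $S$, and Chebyshev's inequality finishes the proof. ∎

With deletions, an $L_0$ sketch [11] replaces the distinct counter, and the size is polylogarithmic for fixed $\epsilon$.

## 3 Hard caps without deletions

**Theorem 3.1.** Let $k,m\ge1$ and $d=k(m+1)+1$. There is a tree of depth $d$ with at most $(d+1)2^d$ keys on which every one-pass algorithm with factor $1+4^{-k}/2$ uses $\Omega(m^k)$ bits.

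*Proof.* Take a complete binary tree of height $d$. A node of height $h\ge1$ has cap $2^h$ and also has $2^h$ *spare* keys as extra children. Its *slack* is $1-F_v/2^h$. If $b2^h$ of its spare keys are active and its two binary children have slacks $y_0,y_1$, its slack is

$$\big((y_0+y_1)/2-b\big)_+.\tag{1}$$

Write a path in the binary tree as $k$ blocks of bits followed by one last bit. Block $i$ is $(s_i,x_{i,1},\dots,x_{i,m})$.

We reduce from augmented indexing [15]. Order $[m]^k$ lexicographically, with the last coordinate most significant. Alice has uniform bits $(a_I)_{I\in[m]^k}$. Bob has an index $J$ and all $a_I$ with $I>J$, and must recover $a_J$. By the chain rule and Fano's inequality, success probability $2/3$ requires a message of $\Omega(m^k)$ bits.

Define the polynomial $p_a=\sum_Ia_I\prod_ix_{i,I_i}$ over $\mathbb F_2$. Let $a'$ be $a$ with Bob's entries set to zero. Put $g_0=0$ and $g_i=x_{i,J_i}g_{i-1}+s_i$. Below each node $(s,x)$ of height one, Alice inserts the leaf with last bit $p_a(x)$. Bob inserts the leaf with last bit $p_{a-a'}(x)+g_k(s,x)$.

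Set

$$P_i=g_i+\sum_{I\in[m]^i}a'_{I,J_{i+1},\dots,J_k}\prod_{l\le i}x_{l,I_l}.$$

Then $P_0=a_J$, and the two inserted leaves coincide exactly when $P_k=0$. Terms with $I_i>J_i$ vanish, so

$$P_i=x_{i,J_i}P_{i-1}+s_i+R_i,$$

where $R_i$ depends only on $x$-bits that precede $x_{i,J_i}$.

Let $\gamma_i=4^{i-k}/2$. At every node that branches on $x_{i,J_i}$, Bob inserts spare keys with $b=\gamma_i/2$. Their number is an integer, since the node has height at least $2(k-i)+2$.

We claim that a node just after block $i$ has slack $\gamma_i\mathbf 1[P_i=0]$. This holds for $i=k$. Assume it for $i$. Since $P_i$ ignores the bits after $x_{i,J_i}$, the same formula holds just after that bit. By (1), a node that branches on $x_{i,J_i}$ has slack $\gamma_i/2$ if $P_i$ vanishes at both children, and zero otherwise. It vanishes at both exactly when $P_{i-1}=0$ and $s_i+R_i=0$. Averaging over the earlier bits of the block, including $s_i$, gives $(\gamma_i/4)\mathbf 1[P_{i-1}=0]$, as required.

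Thus $F=2^d$ if $a_J=1$, and $F=2^d(1-4^{-k}/2)$ otherwise. Alice sends the algorithm's state, and Bob distinguishes the two cases. ∎

## 4 Bitmap sketches

In this section and the next, $d$ is sufficiently large. We use the complete $d^4$-ary tree $\mathcal T_d$ of height $d$, with cap $K^h$ at height $h$, where $K=d^3$.

We label its nodes at random. The root is *live*. Each child of a live node of height $h$ is independently live with probability $1/d$, *full* with probability $\phi_h/d$, and empty otherwise. The rates satisfy

$$16/d^2\le\phi_1\le\dots\le\phi_d\le1/4,\qquad\sum_h\phi_h\le\frac1{200\alpha}.\tag{2}$$

Let $T$ be the set of live keys, and $N$ the set of keys at or below full nodes.

**Lemma 4.1.** A sketch with factor $\alpha$ distinguishes the active sets $N$ and $N\cup T$ with advantage at least $0.3$.

*Proof.* $F(N)$ is at most the total cap of the full nodes, whose mean is $K^d\sum_h\phi_h$. So $\alpha F(N)<K^d/2$ with probability at least $0.99$.

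Let $Z_v$ count the live keys below a live node $v$ of height $h$. It has mean $K^h$ and variance at most $2K^{2h-1}$. Discarding the excess at each node gives $F(T)\ge K^d-\sum_{v\text{ live}}|Z_v-c_v|$. The sum has mean at most $dK^d\sqrt{2/K}=o(K^d)$. So $F(N\cup T)\ge K^d/2$ with probability $1-o(1)$. Compare the output with $K^d/2$. ∎

The next lemma applies to any $h$ consecutive levels below a live node. In it, $T$ and $N$ are the corresponding sets of bottom nodes, and rates are numbered from the bottom.

**Lemma 4.2.** For every fixed set $X$ of bottom nodes,

$$\mathbb E\big[\,|X\cap T|\cdot\mathbf 1[X\cap N=\emptyset]\,\big]\le\frac2{\phi_1}\exp\Big(-\frac12\sum_{i\le h}\sqrt{\phi_i}\Big).$$

*Proof.* Ignore nodes with no member of $X$ at or below them. For a node $v$ conditioned to be live, let $s_v$ be the left side for its subtree. Let $p_v$ be the probability that $N$ meets $X$ there. We show that at height $i$,

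$$s_v\le\theta_i(p_v+\phi_i),\qquad\text{where }\theta_i=\phi_1^{-1}\prod_{j\le i}\big(1-\sqrt{\phi_j}/2\big)$$

and $\phi_0=\phi_1$. At height zero, $s_v=1$ and $p_v=0$.

For a child $u$ of $v$, put $\pi_u=(p_u+\phi_i)/d\le\sqrt{\phi_i}/2$. With $p=p_v$, we have $1-p=\prod_u(1-\pi_u)$, so $\sum_u\pi_u\le-\ln(1-p)$. Therefore

$$s_v=\sum_u\frac{s_u}d\prod_{u'\ne u}(1-\pi_{u'})\le\theta_{i-1}\frac{-(1-p)\ln(1-p)}{1-\sqrt{\phi_i}/2}.$$

The numerator is at most $p-p^2/2$. This is at most $(1-\sqrt{\phi_i})(p+\phi_i)$, because $p\sqrt{\phi_i}\le(p^2+\phi_i)/2$ and $\phi_i\le1/4$. Finally, $1-\sqrt{\phi_i}\le(1-\sqrt{\phi_i}/2)^2$. ∎

**Theorem 4.3.** For $1\le\alpha\le d/6400$, a bitmap sketch with factor $\alpha$ on $\mathcal T_d$ has at least $e^{\sqrt{d/\alpha}/40}/(3000\alpha d)$ bits.

*Proof.* Use rate $1/(400\alpha d)$ at every level, and insert each active key once with value 1. Fix the sketch's randomness, including the coins of each possible element. Each bit now records whether $S$ meets a fixed set. By Lemma 4.2, it differs between $N$ and $N\cup T$ with probability at most $800\alpha d\,e^{-\sqrt{d/\alpha}/40}$. By Lemma 4.1, some bit must differ with probability at least $0.3$. ∎

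## 5 Sketches that support deletions

**Theorem 5.1.** For $1\le\alpha\le d^{1/4}$, every one-pass algorithm with factor $\alpha$ on $\mathcal T_d$ that supports deletions uses

$$\exp\Big(\Omega\Big(\frac{\sqrt d}{\alpha^{3/2}\log^3d}\Big)\Big)$$

bits. This holds even for streams of at most $2n$ elements, with weights in $[0,n^2]$ and all insertions before all deletions.

### 5.1 Parameters and notation

Set

$$\lambda=\frac{\sqrt{d/\alpha}}{500},\quad t=\Big\lfloor\frac{\lambda}{400\ln d}\Big\rfloor,\quad\phi=\Big(\frac{50\ln d}t\Big)^2,\quad R=\Big\lfloor\frac1{400\alpha t\phi}\Big\rfloor,\quad q=\lceil24\ln d\rceil.$$

The top $Rt$ levels form $R$ *blocks* of $t$ levels, all with rate $\phi$. The remaining $h_0=d-Rt\ge d/2$ levels have rate $1/(400\alpha d)$. Then (2) holds, and

$$\phi\ge1/d,\qquad q=o(\lambda),\qquad(R+2)\ln d\le\lambda,\qquad R=\Theta\big(\sqrt d/(\alpha^{3/2}\log^3d)\big).$$

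A node at the top of a block has $W=d^{4t}\le e^{\lambda/100}$ descendants at its bottom. The bound of Lemma 4.2 is at most $2d^{-24}$ for one block, and at most $e^{-6\lambda}$ for a whole subtree of height at least $h_0$.

Fix a live node. We consider nonnegative functions $g$ of a vector that has one coordinate in $[n^2]$ for each key below the node. Write $\langle g\rangle$ for the uniform average, and $g_X$ for $g$ with the coordinates in $X$ averaged out. A node stands for the set of keys below it.

A *density* $f$ has $\langle f\rangle=1$, and its *deficiency* is $D(f)=\langle f\ln f\rangle$. It is *flat* if its only nonzero value is $e^{D(f)}$. By submodularity of entropy,

$$H(X)=D(f)-D(f_X)$$

is monotone and submodular, with values in $[0,D(f)]$.

We will bound

$$\sigma(g)=\mathbb E_{N,T}\big\langle g_N\ln(g_N/g_{N\cup T})\big\rangle.$$

For a density, $\sigma(f)=\mathbb E[H(N\cup T)-H(N)]$. It measures how far the coordinates in $T$ are from uniform, given those outside $N\cup T$. Since $a\ln(a/b)$ is jointly convex and homogeneous, $\sigma$ is subadditive and homogeneous.

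### 5.2 Bounded densities

**Lemma 5.2.** At any height at least $h_0$, every density $f$ satisfies $\sigma(\min\{f,e^\lambda\})\le e^{-\lambda}D(f)$.

*Proof.* Let $g=\min\{f,e^\lambda\}$ and $V=\langle(g-1)^2\rangle$. The function $x\ln x-x+1$ has second derivative at least $e^{-\lambda}$ on $(0,e^\lambda]$ and increases for $x\ge1$. Hence $V\le2e^\lambda D(f)$.

The Efron–Stein decomposition [8] writes $g$ as an orthogonal sum of components indexed by sets $X$ of coordinates. Averaging out a set removes exactly the components that meet it. So $g_N-g_{N\cup T}$ consists of the components that meet $T$ and avoid $N$. Lemma 4.2 gives

$$\mathbb E\langle(g_N-g_{N\cup T})^2\rangle\le e^{-6\lambda}V.$$

Put $\tau=e^{-3\lambda}$, and split the average defining $\sigma(g)$ according to whether $g_{N\cup T}\ge\tau$.

Where it is, $\ln x\le x-1$ bounds the contribution by $\mathbb E\langle(g_N-g_{N\cup T})^2\rangle/\tau\le\tau V$. The remaining set has measure at most $4V$. On it, the integrand averaged over the coordinates in $T$ is at most $g_{N\cup T}\ln(e^\lambda/g_{N\cup T})\le4\lambda\tau$.

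Thus $\sigma(g)\le(1+16\lambda)\tau V\le e^{-\lambda}D(f)$. ∎

### 5.3 One block

Let $f$ be a flat density of deficiency $m\ge\lambda$ at the top of a block. Let $T'$ be the live nodes at the bottom of the block, and $N'$ the keys below the block's full nodes. Draw $A$ from $f$, independently of the labels.

For $u\in T'$, let $f^u$ be $f_{N'}/f_{N'\cup u}$ with the coordinates outside $u$ fixed at $A$. This is the conditional density of $A_u$ given the coordinates outside $N'\cup u$. Put $\iota_u=\ln f^u(A_u)$.

**Lemma 5.3.**

(a) $\sigma(f)\le\mathbb E\sum_{u\in T'}\sigma(f^u)$.

(b) $\mathbb E\sum_{u\in T'}D(f^u)\le dm$.

(c) $\mathbb E\,|\{u\in T':\iota_u>0.8m\}|\le d^{-23}$.

(d) For fixed labels, $u\in T'$ and $z\ge0$, we have $\Pr[\iota_u>m+z]\le e^{-z}$.

*Proof.* (a) Let $N_u,T_u$ be the parts of $N,T$ below $u$. Submodularity gives

$$H(N\cup T)-H(N)\le\sum_{u\in T'}\big[H(N'\cup N_u\cup T_u)-H(N'\cup N_u)\big].$$

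By homogeneity, the term for $u$, averaged over the labels below $u$, equals $\mathbb E_A\sigma(f^u)$.

(b) We have $\mathbb E_AD(f^u)=H(N'\cup u)-H(N')$. Given the other labels in the block, a bottom node is $1/\phi$ times as likely to be live as full. The expectation in (b) therefore equals

$$\phi^{-1}\,\mathbb E\sum_{u\text{ full, at the bottom}}\big[H(N')-H(N'\setminus u)\big].$$

By submodularity, the sum is at most $H(N')\le m$.

(c) Fix the labels, and consider the following ratios, evaluated at $A$:

$$\frac{f_{N'}f_u}{f\,f_{N'\cup u}}\ \text{ and }\ \frac1{f_{N'\cup u}}\quad(u\in T'),\qquad\frac{f_{N'}}{f_u}\quad(u\subseteq N'\text{ a bottom node}).$$

Each has mean at most 1 under $f$. For the first, this holds because $f_{N'}$ and $f_u$ are independent under the uniform measure, given the coordinates outside $N'\cup u$. For the other two, average out $N'\cup u$ and $u$ respectively. Except with probability $2We^{-0.2m}$, all these ratios are at most $e^{0.2m}$.

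Let $X(A)$ be the set of bottom nodes $u$ with $f_u(A)\le e^{0.4m}$. It is independent of the labels. Suppose that all ratios are at most $e^{0.2m}$, and that $\iota_u>0.8m$ for some $u\in T'$.

- The first ratio and $f(A)=e^m$ give $u\in X(A)$.
- The second gives $f_{N'}(A)>e^{0.6m}$.
- The third then shows that no bottom node inside $N'$ belongs to $X(A)$.

Lemma 4.2 now bounds the expected count by $2d^{-24}+2W^2e^{-0.2m}\le d^{-23}$.

(d) Use $f_{N'}\le e^m$ and Markov's inequality for the second ratio. ∎

### 5.4 All blocks

**Lemma 5.4.** For $0\le j\le R$, every flat density $f$ of deficiency $m\ge\lambda$ at height $h_0+jt$ satisfies

$$\sigma(f)\le\gamma_j(m/\lambda)^q,\qquad\text{where }\gamma_j=\lambda d^{-j}.$$

*Proof.* For $j=0$, use $\sigma(f)\le m$. Assume the claim for some $j<R$.

We first extend it to an arbitrary density $g$ at that height. Write

$$g=\min\{g,e^\lambda\}+\int_{e^\lambda}^\infty\mathbf 1[g>y]\,dy.$$

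Let $a=a(y)\le1/y$ be the measure of $\{g>y\}$. The indicator is $a$ times a flat density of deficiency $\ln(1/a)\ge\lambda$. Since $a\ln^q(1/a)$ increases on $(0,e^{-q}]$,

$$a\ln^q(1/a)\le(a+y^{-1.1})(1.1\ln y)^q.$$

Also, $\int_\lambda^\infty e^{-0.1z}(1.1z/\lambda)^q\,dz\le e^{-\lambda/20}$ because $q=o(\lambda)$. Subadditivity and Lemma 5.2 give

$$\sigma(g)\le e^{-\lambda}D(g)+\gamma_je^{-\lambda/20}+\gamma_j\lambda^{-q}\big\langle g\,(1.1\ln g)^q\,\mathbf 1[\ln g>\lambda]\big\rangle.\tag{3}$$

Now let $f$ be flat, one block higher. Apply (3) to each $f^u$ in Lemma 5.3(a). We need to bound $\mathbb E\sum_u(1.1\iota_u)^q\mathbf 1[\iota_u>\lambda]$, and we split it into three ranges.

- **$\lambda<\iota_u\le0.8m$.** Since $x\ln x\le2(x\ln x-x+1)$ for $x\ge e^2$, part (b) gives $\mathbb E\sum_u\iota_u\mathbf 1[\iota_u>\lambda]\le2dm$. The contribution is at most $2.5d\,(0.88m)^q$.
- **$0.8m<\iota_u\le2m$.** By (c), the contribution is at most $d^{-23}(2.2m)^q$.
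- **$\iota_u>2m$.** By (d), the contribution is at most $2We^{-m}(2.2m)^q$.

As $0.88^q\le d^{-3}$ and $2.2^q\le d^{20}$, the total is at most $3d^{-2}m^q$. Hence

$$\sigma(f)\le e^{-\lambda}dm+\gamma_jWe^{-\lambda/20}+3d^{-2}\gamma_j(m/\lambda)^q.$$

Each of the first two terms is at most $d^{-2}\gamma_j(m/\lambda)^q$; for the first, use $e^{-\lambda}\le d^{-R-2}$. The claim for $j+1$ follows. ∎

### 5.5 Proof of Theorem 5.1

Suppose the algorithm uses $s$ bits, with $s+5\le e^{R/50}$. Alice draws $A_x$ uniformly from $[n^2]$ for every key $x$ and inserts $(x,A_x)$. We compare two continuations.

In the first, Bob deletes $A_x$ from every key outside $N$. The second is the same, except that he deletes only $A_x-1$ from keys in $T$. The final active sets are $N$ and $N\cup T$.

Fix the algorithm's randomness. Given its state after Alice's elements, $A$ has a flat density $f$. Except with probability $e^{-5}$, its deficiency $m$ is at most $s+5$. If $m\ge\lambda$, Lemma 5.4 gives $\sigma(f)\le d^{-R}m^q\le d^{-R/2}$. Otherwise Lemma 5.2 gives $\sigma(f)\le\lambda e^{-\lambda}$.

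The coordinates outside $N$ have density $f_N$. By Pinsker's inequality, its total variation distance from $f_{N\cup T}$ is $o(1)$ on average over the labels. Under $f_{N\cup T}$, the coordinates in $T$ are independent and uniform. Subtracting 1 from them changes that law by at most $1/n$.

The pair consisting of Alice's state and Bob's elements therefore has total variation distance at most $e^{-5}+o(1)$ between the two continuations. This contradicts Lemma 4.1. ∎

## 6 A matching sketch

**Theorem 6.1.** For $d,n\ge2$ and $0<\epsilon<1/2$, every tree has a bitmap sketch with factor $1+\epsilon$ and size

$$\exp\Big(O\big(\epsilon^{-1}\sqrt d\,\log^3(d\log n/\epsilon)\big)\Big).$$

Each bit records whether $S$ meets a set of keys chosen in advance. Replacing each bit by the total weight of its set gives a linear sketch that supports deletions, with the same size bound.

We may assume that all keys have the same depth and that caps do not increase downward. We may also take $\epsilon$ small.

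For each power of two $c\le2n$, add a new root with cap $c$ and reduce all larger caps to $c$. It suffices to estimate the resulting statistic $\min\{c,F\}$ within $O(\epsilon c)$, with probability $0.9$. Indeed, take medians of $O(\log\log n)$ copies, and use the largest $c$ whose estimate is at least $c/4$, or return 0 if there is none. That $c$ lies in $[F,8F]$, so rescaling $\epsilon$ and the output gives the theorem.

From now on $c$ is fixed, and $d$ and $F$ refer to the modified tree.

### 6.1 Percolation

A *percolation* opens each edge from $v$ to a child $u$ independently with probability $c_u/c_v$. A node is *lit* if it has an open path down to an active key. Let $g_v=c_v\Pr[v\text{ is lit}]$.

Suppose the nodes $x$ of an antichain carry multipliers $\beta_x\in[0,\beta]$. Define the *load* of $v$ as $\ell_v=\sum_x\beta_xg_x/c_v$, summing over $x$ at or below $v$. Let $Z_v$ be the sum of $\beta_x$ over those $x$ that are lit and joined to $v$ by an open path. If all loads are at most $\ell$, then

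$$\mathbb EZ_v=\ell_v,\qquad\mathbb EZ_v^2\le(\beta+d\ell)\ell_v.\tag{4}$$

For the second bound, condition on one contributing $x$. The nodes whose paths leave its path at an ancestor $u$ contribute at most $\ell_u$ in expectation.

Apply (4), with $\beta=\ell=1$, to a largest set of active keys below $v$ that respects the caps. The second moment method, as in Lyons [14], gives the right inequality below. Induction with a union bound gives the left one:

$$g_v\le F_v\le(d+1)g_v.\tag{5}$$

Call an open edge to a lit child a *branch*. The edge from $v$ to $u$ is a branch with probability $q_u=g_u/c_v$. The *side branches* of $u$ are the branches that leave its root path at proper ancestors of $u$. Their expected number is $Y(u)$, the sum of $s_{u'}$ along that path, where $s_{u'}$ is the sum of $q$ over the siblings of $u'$.

Choosing one branch of $v$ uniformly and applying Jensen's inequality gives $g_v/c_v\ge\sum_uq_u/(1+s_u)$. Thus $\sum_ug_ue^{-s_u}\le g_v$. Consequently, any antichain at or below $v$ with $Y\le y$ satisfies

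$$\sum_xg_x\le e^yg_v.\tag{6}$$

Call $v$ *saturated* if $F_v=c_v$. For $F>0$, walk down from the root, choosing child $u$ with probability $P_u=F_u/F_v$, and stop at the first saturated node.

**Lemma 6.2.** For every integer $i\ge0$, the walk ends with $Y>i(4\sqrt d+1)$ with probability at most $2^{-i}$.

*Proof.* Put $\theta_u=g_u/F_u\in[0,1]$, ignoring nodes with $F_u=0$. Consider one step from an unsaturated $v$, and let $\rho=F_v/c_v\le1$. Then $q_u=\rho P_u\theta_u$ and $\sum_uq_u\le1$. By Cauchy–Schwarz,

$$\mathbb Es_u^2\le\rho^2\sum_{u\ne u'}P_uP_{u'}\theta_{u'}^2\le\sum_{u\ne u'}q_uq_{u'}+\operatorname{Var}\theta_u.$$

Inclusion–exclusion up to third order gives

$$\mathbb E\theta_u-\theta_v\ge\sum_uq_u-\Pr[v\text{ is lit}]\ge\frac13\sum_{u\ne u'}q_uq_{u'}.$$

So $\mathbb Es_u^2$ is at most the expected increase of $3\theta+\theta^2$. From any point of the walk, the remaining sum of $s_u^2$ has mean at most 4. The remaining sum of $s_u$ thus has mean at most $2\sqrt d$. Since each $s_u\le1$, we may apply Markov's inequality $i$ times in succession. ∎

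### 6.2 Truncation and filling

We first describe an estimator that sees whole percolations. It uses independent groups of $M=O(d^2\epsilon^{-2}\log(dn/\epsilon))$ percolations. All the estimates below are simultaneously accurate with probability $0.99$.

**Truncation.** Group 0 estimates two probabilities for each node, within $1/(10d)$. One is the probability $a_v$ that $v$ has at least two branches. The other is the probability $\bar s_v$ of a branch to a sibling of $v$, which satisfies $s_v/(1+s_v)\le\bar s_v\le s_v$.

Let $b=(4\sqrt d+1)\lceil\log_2((d+1)/\epsilon)\rceil$. On each path from the root, the *terminal* is the first node that meets one of these conditions:

1. It is a key.
2. Its estimate of $a_v$ exceeds $0.6$.
3. The estimates of $\bar s$ along its path sum to more than $b+1$.

Remove everything below the terminals. Under condition 2, $\sum_uq_u>1$, so the node is saturated. Under condition 3, it has $Y>b$.

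A nonterminal has $a_v\le0.7$, so Chebyshev's inequality gives $\sum_uq_u<6$. Its children therefore have $s_u\le7\bar s_u$. It follows that every remaining node has $Y\le b':=7(b+3)$.

Give each terminal $x$ the value $\min\{c_x,(d+1)g_x\}$, and let $F'$ be the resulting root value. By (5), $F'\ge F$.

To bound $F'$ from above, sum over the first nodes on each path that are saturated or terminal. A saturated node $x$ contributes at most $F_x$. Any other nonzero contribution is at most $(d+1)F_x$ and has $Y(x)>b$. The walk visits such an $x$ with probability $F_x/F$, so by Lemma 6.2 these contributions total at most $\epsilon F$. Hence $F\le F'\le(1+\epsilon)F$.

**Filling.** We estimate $F'$ by multiplicative increments, as in parallel algorithms for packing problems [13]. Choose $R=O(b'/\epsilon)$ so that $(d+1)(1+\epsilon)^{-R}\le e^{-b'}$. Give every terminal the multiplier $\beta_x=(d+1)(1+\epsilon)^{-R}$. By (6), all loads start at most 1.

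In round $i=1,\dots,R$, use group $i$ to estimate every load within $\epsilon$, by (4) and the median of means. Then multiply $\beta_x$ by $1+\epsilon$, unless $x$ or one of its ancestors has estimated load at least 1.

Loads never exceed $(1+\epsilon)^2$, so the final root load satisfies $c\,\ell_{\rm root}\le(1+\epsilon)^2F'$. At the end, each terminal has $\beta_x=d+1$ or lies at or below a node of load at least $1-\epsilon$. This gives $c\,\ell_{\rm root}\ge(1-\epsilon)F'$. Group $R+1$ estimates the final root load, and hence $F$, within $O(\epsilon c)$.

### 6.3 Recovering the estimate from bits

A *splice* assigns one of our percolations to each level of edges, switching at most $R+1$ times. Each splice is itself distributed as a percolation. Their number is $L\le(d(R+2)M)^{R+2}$.

Call a node of the truncated tree *reached* if it is the root, or if in some splice it is lit and joined to the root. For a node $v$, the latter event has probability at most $Lg_v/c$. It is independent of the side branches of $v$, which depend on other edges.

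In one splice, $v$ has more than $B$ side branches with probability at most $e^{Y(v)}2^{-B}$. Sum over all splices and all nodes with $Y\le b'$, using (6) at each depth. The total is at most $(d+1)L^2e^{2b'}2^{-B}$. So for some $B=O(b'+\log L)$, with probability $0.99$ every reached node has at most $B$ side branches in every splice.

We read these nodes by group testing [12]. A *test* for a splice and a depth $j$ closes each edge of the first $j$ levels independently with probability $1/(d+1)$. Its bit records whether an active key is still joined to the root.

Suppose a node at depth $j$ is joined to the root and has at most $B+1$ side branches. With probability at least $e^{-1}(d+1)^{-B-1}$, a test keeps its path and closes all its side branches. The bit then tells whether the node is lit. We store $O((d+1)^{B+1}\log(Ldn))$ tests for every splice and depth. With probability $0.99$, every such node has a test of this kind.

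Declare a node joined to the root to be lit if all tests at its depth that keep its path are positive. A lit node is always declared lit, and the answer is exact for nodes with at most $B+1$ side branches. For a reached node $v$, in any splice that joins it to the root, we therefore learn the following.

- Whether $v$ is lit.
- Whether it has zero, one or at least two branches, and which branch if there is one.
- All its branches, if it is a nonterminal. A child at the end of a branch is itself reached, so every child has at most $B+1$ side branches.

This suffices to compute the estimator recursively. To obtain the round-$i$ load estimate at $v$, switch at $v$'s depth to each percolation of group $i$ and follow branches down to the terminals. Their multipliers depend on estimates from earlier rounds at nodes on their root paths. Those nodes are reached and joined to the root in the current splice, so one more switch gives access to each estimate. Terminals are recognized in the same way from group 0. Each recursive call lowers the group index, so $R+1$ switches suffice.

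The logarithm of the number of bits is $O(B\log d+\log\log n)$, which is within the stated bound. This proves Theorem 6.1. ∎

**Corollary 6.3.** Fix $\alpha>1$. Over trees with at most $n$ keys, the worst-case optimal size for factor $\alpha$ is $2^{(\log n)^{1/2\pm o(1)}}$ bits, both for bitmap sketches and for one-pass algorithms with deletions.

*Proof.* The tree $\mathcal T_d$ has $d^{4d}$ keys, so Theorems 4.3 and 5.1 give the lower bounds.

For the upper bound, make the caps nonincreasing downward and round them down to numbers $\lceil(1+\epsilon)^i\rceil$. This changes $F$ by a factor of at most $1+\epsilon$. An internal node with the same cap as its parent can be contracted into it. The depth becomes $O(\epsilon^{-1}\log n)$, and Theorem 6.1 applies with a small fixed $\epsilon$. ∎

## 7 Conclusion

Soft and hard caps differ by a constant factor when applied once, but their sketch sizes separate sharply under nesting. Element mappings and one distinct counter handle soft caps at every depth. For hard caps, any choice of mappings and HyperLogLog registers needs $2^{(\log n)^{1/2-o(1)}}$ bits, and so does any algorithm that supports deletions. The exponent $1/2$ is optimal in both models.

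We have not determined the optimal size of unrestricted composable sketches without deletions, for which our lower bound is Theorem 3.1. It also remains to remove the logarithmic factors in the exponents and to find the exact dependence on the approximation factor.
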